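# Provable Acceleration and Feature Learning in Infinitely Wide Nonlinear Networks with Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite bottleneck lets an otherwise infinitely wide network learn features, and it has been observed to speed up training. We prove both effects for nonlinear networks trained end to end. The targets are $\psi(p_1,\dots,p_r)$, where the $p_a$ are unknown, asymptotically Gaussian polynomials of degree $k$ in $d_0$ variables and $\psi$ is an unknown link. We run one-pass SGD on all layers at once, from the standard Gaussian initialization, with one learning rate and two small quadratic penalties. If the bottleneck has at least $r$ units, SGD learns every staircase link, and hence a generic link, in $d_0^{k+o(1)}$ steps. Without the bottleneck, a link of degree $q$ requires order $d_0^{kq}$ steps, and a non-polynomial link requires superpolynomially many. Earlier guarantees for networks learning such targets train one layer at a time.

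## 1 Introduction

In the NTK parametrization, a network whose layers are all infinitely wide is a kernel method [2] and learns no features [3]. Littwin et al. [1] showed that this changes when one layer stays finite. The network becomes a composition of two kernel machines, and the representation between them moves. In their experiments the bottleneck made training much faster and lowered the test loss. Their explanation covers linear networks. It leaves open which features a nonlinear bottleneck learns and how large the gain can be.

Hierarchical targets $\psi(p(\xi))$, with $p$ a polynomial of degree $k$, are a standard test of nonlinear feature learning. Nichani et al. [4] learn one quadratic feature from about $d_0^4$ samples. Wang et al. [5], the closest work to ours, learn one feature of degree $k$ from about $d_0^k$ samples, for polynomial links with a linear component. Fu et al. [6] learn several quadratic features from about $d_0^4$ samples, for a different class of links with no linear component. Dandi et al. [7] treat features supported on a hidden subspace. All four train the layers separately, and [7] lists joint training as open. The method of [8] is spectral.

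Joint training has been analyzed for other targets, including quadratic networks whose higher levels are small corrections [9] and the multiscale single-index model [10]. For linear features, Bietti et al. [11] study a population flow in which the link is fitted infinitely fast.

We analyze the network of [1] with all layers trained simultaneously. There are no training phases, no reinitialization and no injected noise. We prove two results.

- **Feature learning (Theorem 1).** The bottleneck becomes an affine image of the true features plus a frozen random function. The matrix of this affine map follows a finite-dimensional gradient flow.
- **Acceleration (Theorem 2).** For any $k$, any $r$ and any staircase link, SGD reaches arbitrarily small test error in $d_0^{k+o(1)}$ single-sample steps. One feature already has order $d_0^k$ coefficients. No kernel method has an exponent independent of the link (Lemma 5).

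The proof uses the initialization itself. Its high-degree part is too slow to train, and on fresh samples it acts as Gaussian noise in the bottleneck. This noise smooths the decoder's task, and it also pushes SGD away from saddle points.

## 2 Neural Networks With Bottlenecks

**Setup.** The network is $\mathcal F_n=f_n\circ g_n$, with encoder $g_n:\mathbb R^{d_0}\to\mathbb R^d$ and decoder $f_n:\mathbb R^d\to\mathbb R$. Both have hidden width $n$, the NTK parametrization, and independent standard Gaussian weights. As in [1], the decoder has one hidden layer:
$$f_n(x)=\tfrac1{\sqrt n}\,v^\top\phi(U\bar x),\qquad \bar x=(x/\sqrt d,\,1).$$
Here $\phi$ is the GELU activation, and $w=\{U,v\}$ denotes the decoder weights.

Inputs $\xi$ are uniform on the sphere of radius $\sqrt{d_0}$. The encoder may have any depth. We require only that its GP covariance and its NTK on the sphere have the form
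$$\Sigma(\xi,\tilde\xi)=\sum_{j\ge0}s_j\Big(\frac{\xi\cdot\tilde\xi}{d_0}\Big)^j,\qquad \Theta(\xi,\tilde\xi)=\sum_{j\ge0}\vartheta_j\Big(\frac{\xi\cdot\tilde\xi}{d_0}\Big)^j,$$
with positive summable coefficients that do not depend on $d_0$. ReLU and GELU MLPs with biases qualify.

The label is $y=\psi(p(\xi))$ plus independent centered noise with finite moments. The link $\psi:\mathbb R^r\to\mathbb R$ is locally Lipschitz, and its gradient grows at most polynomially. The features $p=(p_1,\dots,p_r)$ are orthonormal spherical harmonics of degree $k\ge1$ with
$$\mathbb E\,p_a^4=3+O(d_0^{-c})\quad\text{for some }c>0. \tag{1}$$
After normalization, (1) holds for linear forms, for traceless quadratic forms whose operator norm is polynomially smaller than their Frobenius norm, and for sums of $\lfloor d_0/k\rfloor$ disjoint multilinear monomials. It also holds with high probability for random harmonics.

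**Notations.** We let $d_0\to\infty$ with $k,r,d,\psi$, the kernel coefficients and the law of the label noise fixed. Constants $C,c>0$ never depend on $d_0$ or on the step $t$. A quantity is *negligible* if it is $O(d_0^{-c})$, and $\approx$ means equality up to a negligible error. We write $\|\cdot\|_s$ for $L^s$ norms and $\Pi_j$ for the projection onto harmonics of degree $j$. That space has dimension $N_j\asymp d_0^j$.

### 2.1 Preliminaries

As $n\to\infty$, the initial functions $f_0,g_0$ become independent Gaussian processes. Let $\mathcal K$ be the decoder's NTK, and let $\|\cdot\|_{\mathcal K}$ and $\|\cdot\|_\Theta$ be the RKHS norms.

The kernel $\Theta$ acts on harmonics of degree $j$ by an eigenvalue $\tau_j$. We have $\sum_j\tau_jN_j=\sum_j\vartheta_j$, and $\tau_jN_j\approx\vartheta_j$ for fixed $j$. Likewise, the components $\Pi_jg_0$ are independent, and each coordinate of $\Pi_jg_0$ has pointwise variance $\approx s_j$ (see Appendix A). All $L^s$ norms with $2\le s<\infty$ are equivalent on polynomials of bounded degree, uniformly in $d_0$ [21].

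**Training.** Each step draws a fresh sample $(\xi_t,y_t)$ and takes a gradient step of size $\mu$, in all weights, on
$$\tfrac12(\mathcal F_n(\xi_t)-y_t)^2+\tfrac\beta2|g_n(\xi_t)|^2+\tfrac\lambda2|w-w_0|^2 .$$
Put $z_t=g_t(\xi_t)$, $\chi_t=f_t(z_t)-y_t$ and $J_t=\nabla f_t(z_t)$. At infinite width the step is
$$
\begin{aligned}
g_{t+1}&=g_t-\mu\,\Theta(\cdot,\xi_t)\,(J_t\chi_t+\beta z_t),\\
f_{t+1}&=f_t-\mu\,\mathcal K(\cdot,z_t)\,\chi_t-\mu\lambda\,(f_t-f_0).
\end{aligned}\tag{2}
$$
This is the function-space SGD of [1] with the two penalties added. We take (2) as the definition of the model. Throughout, $\kappa\in(0,\frac12]$ is arbitrary and
$$\mu=d_0^{-\kappa},\qquad T=\lceil d_0^{\,k+\kappa}\log^5d_0\rceil .$$
The test error is $\mathrm{Err}_T=\mathbb E_\xi\big(f_T(g_T(\xi))-\psi(p(\xi))\big)^2$.

## 3 Dynamics in Function Space

We begin with the initial encoder. Part (a) below is related to the fact that the high-degree part of a kernel matrix is close to a multiple of the identity [14].

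**Lemma 1 (Initialization as noise).** *Let $K=2k+2$.*

*(a) Take at most $d_0^{k+1}$ independent inputs $\xi_t$ and put $\omega_t=\Pi_{>K}g_0(\xi_t)$. Up to $o(1)$ in total variation, the $\omega_t$ are i.i.d. $\mathcal N(0,\sigma_K^2I_d)$ and independent of the inputs. Here $\sigma_K^2\approx\sum_{j>K}s_j$.*

*(b) With probability $1-o(1)$, for each $1\le j\le K$ we have $\Pi_jg_0=M_j\gamma_j+\mathbf 1_{j=k}A_0p$, where $M_j\approx\sqrt{s_j}\,I_d$ and $A_0\approx0$. The coordinates of $p,\gamma_1,\dots,\gamma_K$ are orthonormal harmonics satisfying (1).*

Harmonics that satisfy (1) are nearly independent of everything orthogonal to them of no higher degree. The next lemma is a quantitative form of the asymptotic independence of Nourdin and Rosiński [15]. It plays the role of the approximate Stein lemma of [5].

**Lemma 2 (Gaussian behaviour of the features).** *Let $X$ be a vector of orthonormal harmonics with degrees in $[j,K]$ that satisfy (1). Let $Y$ be a vector of harmonics with degrees in $[1,j]$ and norms at most one, orthogonal to $X$. Both vectors have bounded length. If $|F|+|\nabla F|\le C(1+|\cdot|)^C$, then*
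$$\mathbb E F(X,Y)\approx\mathbb E F(G,Y),$$
*uniformly in $F$ and $Y$, where $G$ is an independent standard Gaussian vector.*

These lemmas suggest a Gaussian model of the bottleneck. Let $\sigma^2=\sum_{j>k}s_j$ and $B=(A,M_1,\dots,M_k)$, with $A\in\mathbb R^{d\times r}$ and $M_j\in\mathbb R^{d\times d}$. For independent standard Gaussian vectors $G,W$, put $z=b+BG+\sigma W$. Let $\psi(G)$ denote $\psi$ of the first $r$ coordinates of $G$, and define
$$L(f,b,B)=\tfrac12\mathbb E\big(f(z)-\psi(G)\big)^2+\tfrac\beta2\big(|b|^2+\|B\|_F^2\big)+\tfrac\lambda2\|f-f_0\|_{\mathcal K}^2 .$$
Write $u=(f,b)$ and $R(B)=\min_uL(u,B)$, with minimizer $u^*(B)$. We identify $A$ with $(A,0,\dots,0)$. A Bayes-optimal decoder would give the objective
$$R_0(B)=\tfrac12\mathbb E\operatorname{Var}(\psi(G)\mid z)+\tfrac\beta2\|B\|_F^2 .$$

**Lemma 3 (The decoder is nearly Bayes).** *For almost every $f_0$, as $\lambda\to0$, the function $\min_fL(f,b,B)$ converges to $R_0(B)+\frac\beta2|b|^2$ in $C^2$ on bounded sets.*

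The Gaussian model describes SGD over the whole run. Put $b_t=\mathbb E_\xi\,g_t$ and $A_t=\mathbb E_\xi[g_tp^\top]$.

**Theorem 1 (Evolution of the bottleneck).** *Fix $d\ge1$ and $\beta,\varepsilon>0$, and then a sufficiently small $\lambda>0$. With probability at least $1-\varepsilon-o(1)$, the matrices $A_t$ stay bounded, and for all $\lceil\log d_0/(\mu\tau_k)\rceil\le s\le t\le T$,*
$$g_t\approx b_t+A_t\,p+\Pi_{>k}g_0\ \text{ in }L^2,\qquad (f_t,b_t)\approx u^*(A_t),$$
$$A_t\approx A_s-\mu\tau_k\sum_{l=s}^{t-1}\nabla R(A_l).$$
*Moreover, $\mathrm{Err}_T=\mathbb E\big(f_T(b_T+A_TG+\sigma W)-\psi(G)\big)^2+o(1)$.*

So among the order $d_0^k$ nonconstant directions it has time to train, the bottleneck keeps only the span of the true features. The decoder tracks its optimum although it has the same learning rate as the encoder. The separation of time scales imposed in [11] arises here from the spectrum of $\Theta$.

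## 4 Implicit Acceleration by Bottlenecks in Nonlinear Networks

In this section $G\sim\mathcal N(0,I_r)$. Call a subspace $V\subseteq\mathbb R^r$ *closed* if $\mathbb E[\nabla\psi(G)\mid P_VG]\in V$ almost surely. By the tower property, an intersection of closed subspaces is closed, so there is a smallest one, $V_\psi$. Put
$$\mathcal E(\psi)=\mathbb E\operatorname{Var}\big(\psi(G)\mid P_{V_\psi}G\big).$$
We call $\psi$ a *staircase* if $\mathcal E(\psi)=0$. This is the subspace form [11, 13] of the condition of Abbe et al. [12].

Examples are $x_1+x_1x_2+x_1x_2x_3$ and, for $r=1$, every link with $\mathbb E\psi'(G)\neq0$, which is the condition in [5]. The property is also generic. The space $V_\psi$ contains $\mathbb E\nabla\psi$ and is invariant under $\mathbb E[\nabla\psi\,G^\top]$. Hence adding almost any quadratic polynomial to any link gives $V_\psi=\mathbb R^r$.

**Lemma 4 (Landscape).** *Let $d\ge r$ and $\varepsilon>0$. For all sufficiently small $\beta$, every $A\in\mathbb R^{d\times r}$ with $\nabla R_0(A)=0$ and $\nabla^2R_0(A)\succeq0$ satisfies $2R_0(A)<\mathcal E(\psi)+\varepsilon$.*

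The flow in Theorem 1 can stall at a saddle point. Our main result shows that SGD does not.

**Theorem 2 (End-to-end learning).** *Let $d\ge r$ and $\varepsilon>0$. Fix a sufficiently small $\beta>0$ and then a sufficiently small $\lambda>0$, both independent of $d_0$ and $p$. For every $\kappa\in(0,\frac12]$, after $T=\lceil d_0^{k+\kappa}\log^5d_0\rceil$ steps of (2),*
$$\mathrm{Err}_T\le\mathcal E(\psi)+\varepsilon$$
*with probability at least $1-\varepsilon-o(1)$. In particular, $\mathrm{Err}_T\le\varepsilon$ if $\psi$ is a staircase.*

The condition $d\ge r$ is sharp. By Theorem 1, the error is at least $\min_{\dim V\le d}\mathbb E\operatorname{Var}(\psi\mid P_VG)-o(1)$. This minimum is positive if $d<r$ and $\psi$ depends on all $r$ directions.

For comparison, we apply the standard dimension argument [20]. Let $\psi_q$ be the Hermite component of $\psi$ of degree $q\ge1$.

**Lemma 5 (No bottleneck).** *Replace $p$ by $p\circ O$, where $O$ is a uniformly random rotation. Suppose a predictor lies in a space of dimension $o(d_0^{kq})$ chosen independently of $O$. Then its expected test error is at least $\|\psi_q\|_2^2-o(1)$.*

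After $T$ steps, an infinitely wide NTK network without a bottleneck lies in the span of its initial function and $T$ kernel sections. This span does not depend on the labels, so Lemma 5 applies for every learning rate schedule. For an MLP, rotation invariance gives the bound for each fixed $p$.

For a staircase link of degree $q$, the bottleneck therefore lowers the exponent of both steps and samples from at least $kq$ to $k$. For a non-polynomial staircase such as $\tanh$, no polynomial number of steps lets the kernel network reach vanishing error. The bottleneck network reaches it in $d_0^{k+o(1)}$ steps, by letting $\varepsilon$ and $\kappa$ tend to zero slowly.

## 5 Conclusion

A bottleneck of constant width turns a composition of two kernel machines into a learner of hierarchical functions. Trained end to end, it isolates the hidden features and fits a generic link of them in about $d_0^k$ steps, whatever the degree of the link.

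The result has limits. The width tends to infinity first, the inputs are spherical, and the dependence on $\varepsilon$ and $d$ is not quantified. The two penalties can be arbitrarily small, but our proof needs them to be positive, whereas the dynamics in [1] have none. The unpenalized case and links that are not staircases remain open.

## References

[1] E. Littwin, O. Saremi, S. Zhai, V. Thilak, H. Goh, J. M. Susskind, G. Yang. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[3] G. Yang, E. Hu. Feature learning in infinite-width neural networks. ICML, 2021.

[4] E. Nichani, A. Damian, J. D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. NeurIPS, 2023.

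[5] Z. Wang, E. Nichani, J. D. Lee. Learning hierarchical polynomials with three-layer neural networks. arXiv:2311.13774.

[6] H. Fu, Z. Wang, E. Nichani, J. D. Lee. Learning hierarchical polynomials of multiple nonlinear features with three-layer networks. arXiv:2411.17201.

[7] Y. Dandi, L. Pesce, L. Zdeborová, F. Krzakala. The computational advantage of depth. arXiv:2502.13961.

[8] H. Tabanelli, Y. Dandi, L. Pesce, F. Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.

[9] Z. Allen-Zhu, Y. Li. Backward feature correction. COLT, 2023.

[10] J. Bruna. The multiscale single-index model. arXiv:2607.03347. See also G. Dai, J. Bruna, arXiv:2611.09682.

[11] A. Bietti, J. Bruna, L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.

[12] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT, 2022.

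[13] Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. JMLR, 2024.

[14] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[15] I. Nourdin, J. Rosiński. Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws. Ann. Probab., 2014.

[16] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[17] V. Borkar. Stochastic approximation with two time scales. Systems & Control Letters, 1997.

[18] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[19] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim., 2010.

[20] D. Hsu. Dimension lower bounds for linear approaches to function approximation. Note, 2021.

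[21] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere. PNAS, 1992.

## Appendix A. Proof of Lemma 1

Let $P_j$ be the Gegenbauer polynomials, normalized by $P_j(1)=1$, so that $\mathbb E P_j(\xi\cdot\tilde\xi/d_0)^2=1/N_j$. Fix $j$. The coefficient of $P_j$ in $t^l$ is zero for $l<j$ and $1-O(1/d_0)$ for $l=j$. For $l>j$ it is $O(d_0^{-1/2})$ uniformly, by Cauchy–Schwarz. This gives the asymptotics stated in Section 2.1.

(a) Given the inputs, each coordinate of $(\omega_t)_t$ is Gaussian with covariance $\sigma_K^2I+E$, where $E$ has zero diagonal. The eigenvalues of $\Sigma$ above degree $K$ are at most $C/N_{K+1}$, and their sum with multiplicity is bounded. Hence $\mathbb E E_{st}^2\le Cd_0^{-K-1}$ and $\mathbb E\|E\|_F^2\le C/d_0$.

When $\|E\|_F$ is small, the Kullback–Leibler divergence from the i.i.d. law is $O(\|E\|_F^2)$. Pinsker's inequality gives the claim.

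(b) Scale $\Pi_jg_0$ to a process $h$ whose coordinates have unit pointwise variance. These coordinates are independent and have correlation function $P_j$. For a monomial $Q$ of degree at most four,
$$\operatorname{Var}\big(\mathbb E_\xi Q(h(\xi))\big)\le C\,\mathbb E|P_j|\le CN_j^{-1/2}.$$
Also, $\mathbb E_\xi[h^\alpha p_a]$ is centered with variance at most $1/N_k$.

By Chebyshev's inequality, with probability $1-o(1)$ these moments are within negligible error of their Gaussian values. Apply Gram–Schmidt to $p$ followed by $h$. This changes $h$ negligibly in $L^2$, and hence in $L^4$. ∎

## Appendix B. Proof of Lemma 2

Write $\xi=\sqrt{d_0}\,Z/|Z|$ with $Z$ standard Gaussian. Extend each harmonic to a homogeneous harmonic polynomial and evaluate it at $Z$. This changes it by $O(d_0^{-1/2})$ in each $L^s$, and places a harmonic of degree $m$ in the $m$-th Wiener chaos.

We use three standard estimates [16, Chapters 5 and 6]; the first is due to Nualart and Peccati. Let $X'=I_m(x)$ and $Y'=I_l(y)$ with $l\le m$, and let $\otimes_s$ denote contraction. Then
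$$\sum_{0<s<m}\|x\otimes_sx\|^2\le C\big(\mathbb EX'^4-3(\mathbb EX'^2)^2\big),$$
$$\operatorname{Var}(\nabla X'\cdot\nabla Y')\le C\!\!\sum_{1\le s\le l,\ s<m}\!\!\|x\otimes_sy\|^2,\qquad \|x\otimes_sy\|^2\le\|x\otimes_{m-s}x\|\,\|y\|^2 .$$
Also $\mathbb E[\nabla X'\cdot\nabla Y']=m\,\mathbb E[X'Y']$. In each pair below, a member of largest degree satisfies (1). Writing $m_a=\deg X_a$, we obtain in $L^2$
$$\nabla X_a\cdot\nabla X_b\approx m_a\mathbf 1_{a=b},\qquad\nabla X_a\cdot\nabla Y_b\approx0. \tag{3}$$

Suppose first that $F$ has bounded second derivatives. Differentiate $\mathbb EF(\sqrt tX+\sqrt{1-t}\,G,Y)$ in $t$. Integrate by parts in $G$, and use $\mathbb E[X_aH]=m_a^{-1}\mathbb E[\nabla X_a\cdot\nabla H]$. By (3) the leading terms cancel, and what remains is at most $t^{-1/2}\|\nabla^2F\|_\infty$ times a negligible factor. Integrate over $t\in[0,1]$.

For general $F$, cut off at radius $d_0^{c'}$ and mollify at scale $d_0^{-c'}$, with $c'>0$ small. All moments are bounded, so this changes both expectations negligibly. The second derivatives are now $O(d_0^{Cc'})$, and the first case applies. ∎

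## Appendix C. Proof of Lemma 3

The kernel $\mathcal K$ has feature map $x\mapsto(\phi(a\cdot\bar x),\ \bar x\,\phi'(a\cdot\bar x))$, where $a$ has the standard Gaussian density $\varphi$ on $\mathbb R^{d+1}$. Every derivative of this map has norm $O(1+|x|)$. By Sobolev embedding on unit balls and Borel–Cantelli, every derivative of $f_0$ almost surely has polynomial growth. The RKHS contains that of the GP covariance, and
$$\Big\|\int\alpha(a)\,\phi(a\cdot\bar x)\,da\Big\|_{\mathcal K}^2\le\int\frac{\alpha^2}{\varphi}. \tag{4}$$

Let $m(z)=\mathbb E[\psi(G)\mid z]$. In this appendix, constants are uniform over bounded $(b,B)$ and do not depend on $\lambda$.

**Step 1: approximation.** We show that for every $\rho\ge1$, both $f_0$ and $m$ are within $Ce^{-\rho^2}$ in $L^2(z)$ of a function of RKHS norm at most $Ce^{C\rho^2}$.

The density of $z$ is at most a constant times a fixed Gaussian density $\pi$. Let $h_N$ be the conditional mean of $f_0$ given its values on $N^{-1}\mathbb Z^d\cap[-N,N]^d$. Then $\mathbb E\|h_N\|_{\mathcal K}^2\le CN^{2d}$ and $\mathbb E\|f_0-h_N\|_{L^2(\pi)}^2\le CN^{-2}$. By Borel–Cantelli, both bounds hold almost surely along powers of two, with an extra factor $N$. Taking $N\asymp e^{2\rho^2}$ settles the case of $f_0$.

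For $m$, put $S=(I+B^\top B/\sigma^2)^{-1}$ and $D=SB^\top/\sigma^2$. The law of $G$ given $z$ is $\mathcal N(D(z-b),S)$, and $\sigma^2DD^\top=S-S^2$. Therefore
$$m(x)=\mathbb E\,m_1(x+\sigma W),\qquad m_1(x)=\mathbb E\,\psi\big(D(x-b)+SG\big),$$
and $m_1$ has polynomial growth.

Set $m_1$ to zero outside radius $C_1\rho$. The Fourier transform of the resulting convolution at frequency $\eta$ is at most $C\rho^Ce^{-\sigma^2|\eta|^2/2}$. Discard the frequencies above $C_1\rho$. For large $C_1$, each of these two changes costs $Ce^{-\rho^2}$ in $L^2(z)$.

For GELU, $\phi''(t)=(2-t^2)e^{-t^2/2}/\sqrt{2\pi}$. So for a unit vector $e$,
$$\exp(is\,e\cdot x)=\frac{\exp(s^2/2)}{1+s^2}\int \exp(-ist)\,\phi''(e\cdot x+t)\,dt .$$
Restricting the integral to $|t|\le C_2\rho$ changes it by $Ce^{-cC_2^2\rho^2}$ in $L^2(z)$. For large $C_2$ this outweighs the prefactor. Thus $m$ is within $Ce^{-\rho^2}$ of a superposition of functions $\phi''(a\cdot\bar x)$ with $|a|\le C\rho$ and total weight at most $Ce^{C\rho^2}$.

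Mollify the weights in $a$ at scale $e^{-C_3\rho^2}$. For large $C_3$ this costs another $Ce^{-\rho^2}$. Integrate by parts twice in the last coordinate of $a$, take real parts, and apply (4). This proves the claim.

The same construction approximates every plane wave, so the RKHS is dense in $L^2(z)$.

**Step 2: weighted convergence.** Let $f_\lambda$ minimize $L(\cdot,b,B)$. Comparing it with the function from Step 1 and optimizing $\rho$ gives
$$\|f_\lambda-m\|_2^2+\lambda\|f_\lambda-f_0\|_{\mathcal K}^2\le C\lambda^c .$$
This proves convergence of the values. It also gives $\|f_\lambda-m\|_4\le C\lambda^{-1/2}$. By interpolation, $\|f_\lambda-m\|_{2+c'}\to0$ for some $c'>0$. Hölder's inequality then gives
$$\|Q\,(f_\lambda-m)\|_2\to0\quad\text{for every polynomial }Q\text{ in }(G,W). \tag{5}$$

**Step 3: derivatives.** Move $(b,B)$ in a direction $(b',B')$ and put $v=b'+B'G$. The first two derivatives of the density of $z$ given $G$ equal that density times
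$$w_1=W\cdot v/\sigma\qquad\text{and}\qquad w_2=w_1^2-|v|^2/\sigma^2 .$$
Apart from the $\beta$ terms, the first derivative of $\min_fL$ is $\frac12\mathbb E[w_1(f_\lambda-\psi)^2]$. The second is
$$\tfrac12\mathbb E[w_2(f_\lambda-\psi)^2]+\inf_h\Big\{\mathbb Eh(z)^2+2\mathbb E[w_1h(z)(f_\lambda-\psi)]+\lambda\|h\|_{\mathcal K}^2\Big\}.$$

Let $\lambda\to0$ along any convergent sequence of points and directions. By (5), the terms outside the infimum converge to their values at $m$. The infimum converges to $-\|\mathbb E[w_1(m-\psi)\mid z]\|_2^2$. For the lower bound, drop the penalty, minimize over $L^2(z)$, and use (5). For the upper bound, fix $h$ and use density.

These limits depend only on the limiting point and direction. So the first and second derivatives converge uniformly on compact sets. ∎

## Appendix D. Proof of Theorem 1

The argument is a stochastic approximation with several time scales, in the spirit of [17].

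Training depends on $\Pi_{>K}g_0$ only through the values $\omega_t$. By Lemma 1(a), we may take these to be i.i.d. Gaussian. We condition on $f_0$ and $\Pi_{\le K}g_0$. We assume that Lemma 1(b) holds and that $|b_0|\le C_0$, which has probability $1-\varepsilon/2-o(1)$ for large $C_0$.

**Step 1: choice of $\lambda$.** Let $B_0=(0,\sqrt{s_1}I,\dots,\sqrt{s_k}I)$ and $L_0=\max_{|b|\le C_0}L(f_0,b,B_0)$. The number $L_0$ does not depend on $\lambda$. On $\Omega=\{L\le L_0+2\}$, both $b$ and $B$ are bounded independently of $\lambda$. So is the minimizing $b$ for such $B$, because $\frac\beta2|b|^2\le L(f_0,0,B)$.

Apply Lemma 3 on a larger ball. For $\lambda$ below an almost surely positive threshold, $\min_fL$ is $\frac\beta2$-strongly convex in $b$ there. We fix $\lambda$ so that this has probability at least $1-\varepsilon/2$.

Since $L$ is also $\lambda$-strongly convex in $f$, the minimizer $u^*(B)$ is unique and Lipschitz in $B$. Taking Schur complements, and minimizing first over $f$ and then over $b$, gives
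$$\nabla_u^2L\succeq c\quad\text{and}\quad\nabla_b^2L\succeq\tfrac\beta2I_d\qquad\text{at }(u^*(B),B), \tag{6}$$
$$c\|u-u^*(B)\|^2\le L(u,B)-R(B)\le C\|\nabla_uL\|^2\qquad\text{on }\Omega. \tag{7}$$
Lemma 3 also gives $R\to R_0$ in $C^2$ on bounded sets as $\lambda\to0$. From now on, constants may depend on $\beta,\lambda,\kappa$ and $f_0$.

**Step 2: blocks and rates.** Split the state $\theta$ into blocks $\theta^i$ with rates $\nu_i$:

| Block $i$ | Content | Rate $\nu_i$ |
|---|---|---|
| $0$ | $(f-f_0,\ b)$ | $1$ |
| $1,\dots,k$ | $\Pi_ig$ | $\tau_i\asymp d_0^{-i}$ |
| $k+1$ | $\Pi_{>k}(g-g_0)$ | $d_0^{-k-1/2}$ |

We give block $i$ the norm $\sqrt{\nu_i}$ times its RKHS norm. For $1\le i\le k$ this is the $L^2$ norm. A function $h$ in block $k+1$ satisfies, for every fixed $s\ge2$,
$$\|h\|_s\le C_s\,d_0^{-(k+1)/2}\|h\|_\Theta=C_s\,d_0^{-1/4}\|h\|. \tag{8}$$
To see this, split $h$ at degree $K'\ge s(k+1)$. For the lower part, use equivalence of norms and $\tau_j\le C/N_j$. For the upper part, interpolate between the $L^2$ bound $Cd_0^{-K'/2}\|h\|_\Theta$ and the $L^\infty$ bound $C\|h\|_\Theta$.

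Let $\mathcal L(\theta)$ be the expected penalized loss of one step, averaged over $(\xi,y,\omega)$. The norm of $\theta$ controls every moment of the bottleneck. By the growth bounds in Appendix C, the first three derivatives of $\mathcal L$ are therefore bounded on bounded sets, uniformly in $d_0$. The step (2) reads
$$\theta^i_{t+1}=\theta^i_t-\mu\nu_i\nabla_i\mathcal L(\theta_t)+\mu\sqrt{\nu_i}\,\mathcal N^i_t(\theta_t). \tag{9}$$

Here $\mathcal N_t^i$ is a martingale difference, and its norm is the RKHS norm of the centered stochastic gradient in block $i$. On bounded sets it has bounded conditional moments of every order, and
$$\mathbb E\|\mathcal N_t(\theta)-\mathcal N_t(\theta')\|^2\le C\|\theta-\theta'\|^2. \tag{10}$$

**Step 3: removing the noise.** Stop the run if $\|\theta_t\|$ exceeds a large constant. Step 4 shows that this does not happen. Apply Burkholder's inequality with a high moment, and take a union bound over all pairs $s<t\le T$. With probability $1-o(1)$,
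$$\Big\|\sum_{l=s}^{t-1}\mu\sqrt{\nu_i}\,\mathcal N_l^i\Big\|\le\mu^{1/3}\qquad\text{whenever }\mu\nu_i(t-s)\le2 .$$
We work on this event.

On such a window, all blocks slower than $i$ move negligibly. Subtracting the noise sum changes the path of block $i$ negligibly and leaves steps of size $O(\mu\nu_i)$. Let $V$ depend only on blocks $i,i+1,\dots$ and have bounded first and second derivatives. Taylor expansion along the noiseless path gives
$$V_t\approx V_s-\mu\nu_i\sum_{l=s}^{t-1}\langle\nabla_iV,\nabla_i\mathcal L\rangle(\theta_l). \tag{11}$$

Suppose in addition that $V\ge0$ and $\langle\nabla_iV,\nabla_i\mathcal L\rangle\ge cV-\epsilon'$ along the run. Apply Grönwall's inequality to the noiseless path in each window, and sum the geometric series over windows. For intervals of any length,
$$V_t\le e^{-c\mu\nu_i(t-s)}V_s+C\epsilon'+\text{negligible}. \tag{12}$$

**Step 4: one degree at a time.** Put $t_j=\lceil\log d_0/(\mu\nu_j)\rceil$ for $0\le j\le k$, and $t_{k+1}=T$.

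Up to time $t_0$, only block $0$ moves appreciably. So $B\approx B_0$, and Lemma 2 gives $\nabla_u\mathcal L\approx\nabla_uL(u,B_0)$. By (7) and (12) with $V=L-R$, the state stays in $\Omega$ and $u\approx u^*(B_0)$ at time $t_0$.

For $1\le j\le k+1$, call $[t_{j-1},t_j]$ stage $j$. These stages belong to the analysis only. In stage $j$ put $X=(p,\gamma_j,\dots,\gamma_k)$, so that $X=p$ in the last stage, and write
$$g=b+BX+q_1+\dots+q_{k+1}+\Pi_{>k}g_0 .$$
Here $q_l$ lies in block $l$ and is orthogonal to $X$. The columns $M_1,\dots,M_{j-1}$ of $B$ are set to zero.

We prove by induction on $j$ that throughout stage $j$,
$$q\approx0,\qquad u\approx u^*(B),\qquad R(B)\le L_0+\text{negligible}. \tag{13}$$
Assume (13) at the start of the stage, and let $i=\min(j,k)$. Blocks slower than $i$ move negligibly during the stage, so $q_l\approx0$ for $l>i$.

At $q=0$, apply Lemma 2 to the vector $(X,\gamma_{k+1},\dots,\gamma_K)$, with $Y$ made of directions in $q_1,\dots,q_i$. These directions are centered, and those of different degrees are uncorrelated. Up to negligible errors in operator norm, we get:

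- (H1) The first and second derivatives of $\mathcal L$ in $(u,B)$ are those of $L$.
- (H2) For $l\le i$, the gradient in $q_l$ and the mixed derivatives between $q_l$ and $(u,B)$ vanish.
- (H3) The Hessian in $(q_1,\dots,q_i)$ multiplies each $q_l$ by the $d\times d$ matrix $\nabla_b^2L$.

Choose $\delta=d_0^{-c}$ with $c$ so small that all negligible terms met so far are $O(\delta^4)$. Consider the run for as long as $\|q\|\le\delta$ and $(u,B)\in\Omega$.

First, $\nabla_u\mathcal L=\nabla_uL+O(\delta)$. By (7), $V=L-R$ satisfies the hypothesis of (12) in block $0$ with $\epsilon'=C\delta^2$. Hence $L-R\le C\delta^2$ and $\|u-u^*(B)\|\le C\delta$.

Second, Taylor expansion gives $\nabla_{q_l}\mathcal L=\nabla_b^2L(u^*,B)\,q_l+O(\delta^2)$ for $l\le i$. By (6) and (12) with $V=\|q_l\|^2$, we get $\|q_l\|^2\le C\delta^3$.

Third, $\nabla_B\mathcal L=\nabla R(B)+O(\delta)$ in the columns present. The stage consists of $O(\log^5d_0)$ windows of block $i$. By (11), $R(B)$ increases only negligibly.

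These bounds are strictly stronger than the two assumed ones, and single steps are negligible. So they hold throughout the stage, which proves (13).

It remains to pass to the next stage when $j\le k$. The coordinates of $G$ multiplying $M_j$ do not enter $\psi$, so Gaussian integration by parts gives $\nabla_{M_j}L=\nabla_b^2L\;M_j$. By (6) and (12) with $V=\|M_j\|_F^2$, we have $M_j\approx0$ at time $t_j$. We may therefore absorb $M_j\gamma_j$ into $q_j$, and (13) holds at the start of stage $j+1$.

In the last stage $B=A$. The claims on $g_t$, $f_t$ and $A_t$ now follow from (13) and (9), summed over windows. From (11) we also record
$$R(A_t)\approx R(A_s)-\mu\nu_k\sum_{l=s}^{t-1}\|\nabla R(A_l)\|^2\qquad(t_k\le s\le t\le T). \tag{14}$$

**Step 5: test error.** Include $d_0$ further inputs in Lemma 1(a), and consider the average squared error on them. With i.i.d. $\omega$, Lemma 2 and Chebyshev's inequality show that this average is within $o(1)$ of the stated Gaussian expression, in probability. Lemma 1(a) transfers this to the actual network. There the average is also within $o(1)$ of $\mathrm{Err}_T$, because the state is bounded and each $\|\Pi_{>K}g_0\|_s$ is bounded in probability. ∎

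## Appendix E. Proof of Lemma 4

Put $M=A^\top A/\sigma^2$ and $S=(I+M)^{-1}$. Write $G=(I-S)^{1/2}G_1+S^{1/2}G_2$ with $G_1,G_2$ independent standard Gaussians. Conditioning on $z$ has the same effect as conditioning on $G_1$. Define
$$e(S)=\mathbb E\operatorname{Var}(\psi\mid G_1),\qquad Q(S)=\mathbb E\big[\mathbb E[\nabla\psi\mid G_1]\,\mathbb E[\nabla\psi\mid G_1]^\top\big].$$
Both are continuous on $0\preceq S\preceq I$, as one sees by approximating $\psi$ and $\nabla\psi$ in $L^2$ by bounded continuous functions.

We have $e(S)=\mathbb E\psi^2-\mathbb E[\psi(G)\psi(G')]$, where $G,G'$ are standard with cross-covariance $I-S$. Gaussian interpolation gives $\nabla_Se=Q$. Since $dS=-S\,dM\,S$,
$$\nabla_M(2R_0)=\beta\sigma^2I-SQS .$$

Let $A$ be as in the lemma. If it has rank $r$, then $A\mapsto M$ is a submersion and this gradient vanishes. Otherwise we use the rank-deficiency argument of low-rank optimization [19]. Since $d\ge r$, there is a unit vector $v$ with $v^\top A=0$. Replacing $A$ by $A+tvw^\top$ adds $t^2ww^\top/\sigma^2$ to $M$, so the gradient is positive semidefinite. In both cases
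$$SQS\preceq\beta\sigma^2I .$$

Stationarity under rescaling $A$, together with $MS=I-S$, gives
$$\beta\|A\|_F^2=\operatorname{tr}\big((I-S)QS\big)\le\sqrt{\operatorname{tr}Q\cdot\operatorname{tr}(SQS)}=O(\sqrt\beta).$$

Take any sequence of such points with $\beta\to0$, and pass to a subsequence along which $S$ converges. In the limit $SQS=0$, so $\mathbb E[\nabla\psi\mid G_1]$ lies in $V=\ker S$. Since $P_VG=P_VG_1$, the tower property shows that $V$ is closed. Hence $V\supseteq V_\psi$ and
$$e(S)\le\mathbb E\operatorname{Var}(\psi\mid P_VG)\le\mathcal E(\psi).$$
As $2R_0=e(S)+\beta\|A\|_F^2$, we get $\limsup2R_0\le\mathcal E(\psi)$. ∎

## Appendix F. Proof of Theorem 2

We keep the setting of Appendix D. Choose $\beta$ by Lemma 4 with accuracy $\varepsilon/4$. The iterates $A_t$ lie in a ball that does not depend on $\lambda$, and $R\to R_0$ in $C^2$ on that ball. By compactness there is $\gamma>0$ such that, for small $\lambda$, every $A$ in the ball with $2R(A)\ge\mathcal E(\psi)+\varepsilon/2$ satisfies
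$$\|\nabla R(A)\|\ge\gamma\qquad\text{or}\qquad\lambda_{\min}(\nabla^2R(A))\le-\gamma. \tag{15}$$
We include this requirement in the choice of $\lambda$ in Step 1 of Appendix D. Now put $\delta=1/\log d_0$.

**Claim.** *Suppose that at some step $A_t=A$ lies in the ball and $\lambda_{\min}(\nabla^2R(A))\le-\gamma$. Let $\theta_*=(u^*(A),A,q=0)$. Given the past, the probability that the state stays within $\delta$ of $\theta_*$ for the next $C\log d_0/(\mu\nu_k)$ steps is at most $2/3$.*

As in Jin et al. [18], we show that two nearby runs cannot both stay. They perturb the parameters. Here the second run comes from shifting the noise that the initialization supplies.

**Step 1: the second run.** Restart time at zero. Let $e\in\mathbb R^{d\times r}$ be a unit eigenvector for the lowest eigenvalue of $\nabla^2R(A)$. Put $s=d_0^{-k-1}$ and $m=\lceil C_1/(\mu\nu_k)\rceil$, with $C_1$ chosen below.

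Let $\tilde\theta$ have the same starting point and the same samples as $\theta$. It uses the noise $\omega_t+s\,e\,p(\xi_t)$ for $t<m$, and $\omega_t$ afterwards. The Kullback–Leibler divergence between the two driving sequences is $ms^2/(2\sigma_K^2)=o(1)$. So the two runs stay with the same probability, up to $o(1)$. It suffices to show that both stay with probability $o(1)$.

The increment in (2) depends on the encoder and the noise only through their sum $z_t$. So during the first $m$ steps, $\tilde\theta_t+se$ follows (9) with the original noise. Define $\Delta_t=\tilde\theta_t+se-\theta_t$ during those steps. At time $m$ subtract $se$, so that $\Delta_t=\tilde\theta_t-\theta_t$ from then on.

**Step 2: decoupling.** By (H1)–(H3) and (8), the Hessian of $\mathcal L$ within $2\delta$ of $\theta_*$ is $H+O(\delta)$. Here $H$ is the direct sum of $\nabla^2L(u^*,A)$ on $(u,A)$, of $\nabla_b^2L$ on each of $q_1,\dots,q_k$, and of zero on $q_{k+1}$. Change variables from $\Delta$ to $x$ by
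$$x^u=\Delta^u+H_{uu}^{-1}H_{uA}\Delta^A,\qquad x^A=\Delta^A-\nu_kH_{Au}H_{uu}^{-1}x^u,\qquad x^{q_l}=\Delta^{q_l}.$$
This map and its inverse are bounded. We have
$$(H\Delta)^u=H_{uu}x^u,\qquad (H\Delta)^A=\nabla^2R\,\Delta^A+H_{Au}x^u .$$

Subtract the two copies of (9). The term $H_{Au}x^u$ cancels in the equation for $x^A$. While both runs stay, each component $i\in\{u,A,q_1,\dots,q_{k+1}\}$ satisfies, with the rate $\nu_i$ of its block,
$$x^i_{t+1}=(I-\mu\nu_iH_i)\,x^i_t+\mu\nu_iE^i_t+\mu\sqrt{\nu_i}\,Z^i_t. \tag{16}$$
Here $\|E_t\|\le C\delta\|x_t\|$. By (10), $Z_t$ is a martingale difference with conditional second moment at most $C\|x_t\|^2$. The operators $H_i$ are symmetric, with $H_A=\nabla^2R(A)$ and $H_{q_{k+1}}=0$. By (6), all the others are at least $c$.

Once either run leaves, we continue (16) with $E=Z=0$. Let $U$ denote the linear part of (16). For every component,
$$\sum_{t<m}\mu\nu_i\,\|(I-\mu\nu_iH_i)^t\|^a\le C\qquad(a=1,2).$$
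Variation of constants bounds $\max_{t\le m}\|x_t-U^tx_0\|_{L^2}$ by $C(\delta+\sqrt\mu)\max_{t\le m}\|x_t\|_{L^2}$. Since $\|U^t\|\le C$ for $t\le m$, this is at most $C\delta\|x_0\|$.

The same estimate holds conditionally in every later window of $m$ steps. By Chebyshev's inequality, with conditional probability $1-O(\delta^2)$, a window that starts at $x$ ends at
$$x'=U^mx+\text{error},\qquad\|\text{error}\|\le2\|x\|. \tag{17}$$
The factor $2$ accounts for the subtraction of $se$ at the end of the first window.

**Step 3: growth.** Some interval in $(-\gamma,0)$ of length $\gamma/(dr+1)$ contains no eigenvalue of $\nabla^2R(A)$. Let $P$ project onto the eigenvectors in the $A$ component that lie below this interval. Its range contains $e$. So the initial vector lies in the cone $\{\|x\|\le C_2\|Px\|\}$ for a constant $C_2\ge2$ independent of $C_1$.

Take $C_1$ large. Then $U^m$ expands the range of $P$ by at least some $\alpha\ge6C_2$, and has norm at most $\alpha/(6C_2)$ on the orthogonal complement. For $x$ in the cone, (17) gives
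$$\|Px'\|\ge\tfrac\alpha2\|Px\|\ge\|(I-P)x'\| .$$
So the cone is preserved and $\|Px\|$ at least doubles.

With probability $1-O(\delta^2\log d_0)=1-o(1)$, this happens in $\lceil(k+2)\log_2d_0\rceil$ consecutive windows. Then $\|x\|\ge cd_0$, which is impossible if both runs have stayed. This proves the claim.

**Step 4: descent.** Divide $[t_k,T]$ into trials of the length given in the claim. There are at least $c\log^4d_0$ of them. Say that a trial *fails* if it starts as in the claim and stays within $\delta$ of $\theta_*$. Each trial fails with conditional probability at most $2/3$. By Azuma's inequality, with probability $1-o(1)$ at least a quarter of the trials do not fail.

Work on the event of Theorem 1. Consider a trial that does not fail and that starts with $2R\ge\mathcal E(\psi)+\varepsilon/2$. By (15) there are two cases.

- The gradient has norm at least $\gamma$ at the start. Then (14) lowers $R$ by a constant.
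- The state leaves the ball of radius $\delta$ around $\theta_*$. Since $q\approx0$, $u\approx u^*(A_t)$ and $u^*$ is Lipschitz, $A_t$ moves by at least $c\delta$. By Theorem 1, Cauchy–Schwarz and (14), $R$ falls by at least $c\delta^2/\log d_0=c\log^{-3}d_0$.

By (14), $R$ increases only negligibly over any interval. It is nonnegative and initially bounded, so it cannot fall by this much in $c\log^4d_0$ trials. Hence $2R(A_t)<\mathcal E(\psi)+\varepsilon/2$ at some time, and $2R(A_T)\le\mathcal E(\psi)+\varepsilon/2+o(1)$.

Finally, the penalties in $L$ are nonnegative, so Theorem 1 gives $\mathrm{Err}_T\le2R(A_T)+o(1)\le\mathcal E(\psi)+\varepsilon$. ∎

## Appendix G. Proof of Lemma 5

We may assume $\psi_q\ne0$. Work in the Gaussian space of Appendix B, with Ornstein–Uhlenbeck generator $\mathsf L$. By (3) and equivalence of moments for polynomials,
$$\mathsf L\,\psi_q(p)=-k\,p\cdot\nabla\psi_q(p)+\sum_{a,b}\partial_{ab}\psi_q(p)\,\nabla p_a\cdot\nabla p_b\approx-kq\,\psi_q(p)\quad\text{in }L^2 .$$
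A harmonic of degree $l$ is an eigenfunction of $\mathsf L$ with eigenvalue $-l$. By self-adjointness, $\psi_q(p)$ has negligible correlation with every unit harmonic of degree below $kq$.

Back on the sphere, Lemma 2 gives $\mathbb E[\psi(p)\psi_q(p)]\approx\mathbb E\,\psi_q(p)^2\approx\|\psi_q\|_2^2$. So $F=\Pi_{\ge kq}\,\psi(p)$ satisfies $\|F\|_2\ge\|\psi_q\|_2-o(1)$.

Let $\mathcal S$ be the image of the given space under $\Pi_{\ge kq}$. The test error is at least the squared distance from $F\circ O$ to $\mathcal S$. By Schur orthogonality, every unit $h$ satisfies
$$\mathbb E_O\langle F\circ O,h\rangle^2=\sum_{j\ge kq}\frac{\|\Pi_jF\|_2^2\,\|\Pi_jh\|_2^2}{N_j}\le\frac{\|F\|_2^2}{N_{kq}} .$$
Sum this over an orthonormal basis of $\mathcal S$. The expected squared distance is then at least $(1-\dim\mathcal S/N_{kq})\|F\|_2^2\ge\|\psi_q\|_2^2-o(1)$. ∎
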